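# Two Synapses per Memory: The Worst-Case Recognition Capacity of Learning from Positive Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Cover's theorem gives the capacity of a perceptron for any continuous input distribution, but it requires two classes of randomly labelled patterns. In recognition memory there is only one class: a neuron sees K patterns and must later tell them from lures with the same unknown statistics. We determine the worst-case capacity for this task over all input densities, for neurons with signed weights and an adaptive threshold. For any k ≤ K, we give a polynomial-time rule that uses k synapses, accepts every learned pattern and rejects a lure with probability at least (k+1)/(2(K+1)). For odd k this guarantee is exactly optimal, and for even k it is within 1/(2(K+1)) of optimal. The same limit applies when the k synapses are selected from arbitrarily many inputs, or are spread over a layer of threshold neurons with an arbitrary readout. For a single neuron that accepts all learned patterns, knowing the input distribution doubles the worst-case capacity in the limit of large k and large K/k.

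## Author Summary

Synapses are expensive, so one would like to know how few of them a memory needs. For recognition memory, the available answers assume particular input statistics. Yet a main reason to learn from positive examples is that the statistics are unknown. We show that about two synapses per retained pattern suffice for all continuously distributed inputs, and that no learning rule can promise to use fewer. The rule that reaches this limit holds the earliest patterns as close to the firing threshold as possible.

## Introduction

Sacramento, Wichert and van Rossum [1] asked which learning rule stores the most information per functional synapse. They studied a one-class perceptron, which is trained only on patterns that should make it fire, and motivated this by the fact that the statistics of the other patterns may be unknown. In their simulations a bias towards depression gave sparse connectivity. Its efficiency also survived a form of input correlation that harmed the other rules tested. This raises a general question: how much recognition memory can k synapses guarantee when nothing is assumed about the correlations?

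For two-class learning the answer is classical. A perceptron stores two randomly labelled patterns per synapse whenever the patterns are in general position [2]. The random labels supply all the symmetry that the proof needs. Recognition has no such labels, and its capacity has been calculated for particular rules and pattern ensembles [1, 3, 4]. Correlations can reduce that capacity severely [4]. The gains from selecting a few synapses out of many have likewise been calculated for independent inputs [5, 6].

Distribution-free results on one-class learning mostly point the other way. They show that a fresh sample is rarely rejected [7], whereas a recognition memory should reject it often. The sampling lemma of convex optimisation does give the rejection probability exactly, in terms of the number of patterns that determine the solution [8, 9]. However, that number depends on the unknown distribution, and for a given cost function it can be as small as one.

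Here we solve the worst-case problem for inputs with a density and weights of either sign. Out of K ≥ k patterns, k synapses can always retain (k+1)/2, in a sense defined below. No rule can guarantee more than ⌊k/2⌋+1. The first statement rests on an identity that links the false positive rate to the face numbers of a polytope, where McMullen's upper bound theorem [10] applies. The second rests on Ramsey's theorem [11]. To our knowledge this is the first exact one-class counterpart of Cover's capacity.

## Results

### The model

An *environment* is a probability density μ on $\mathbb R^N$. The patterns $x^1,\dots,x^K$ and a lure $x^{K+1}$ are drawn independently from μ. We write $n=K+1$.

A neuron computes $h(x)=w\cdot x-\theta$ and accepts $x$ if $h(x)\ge0$. Its *functional synapses* are its non-zero weights. The threshold is adjustable and the weights may have either sign. Equivalently, the synapses are excitatory and each input is available in an ON and an OFF version. A *network* is a finite layer of such neurons followed by any Boolean function of their outputs. Only synapses from the inputs are counted.

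A learning rule is a measurable, possibly randomised, map from the K patterns to a neuron or network. We call it *blind* if it does not depend on μ, and *informed* if it may. A blind rule thus learns from the positive examples alone.

Let $p_{01}$ be the probability that the lure is accepted, and $p_{10}$ the probability that a uniformly chosen learned pattern is missed. Both are averaged over the patterns and the randomness of the rule. We define the *number of retained patterns* as

$$M=n\,(1-p_{01}-p_{10}).\tag{1}$$

This is the usual recognition score, hit rate minus false alarm rate [12], scaled by the number of patterns.

Without misses, M also determines the information. In terms of the rejection rate $r=1-p_{01}=M/n$, the information per test trial is [1]

$$I(r)=1-\tfrac12\left[(2-r)\log_2(2-r)-(1-r)\log_2(1-r)\right].\tag{2}$$

With k synapses the memory efficiency [1, 13] is $S=2KI/k$ bits per functional synapse. The function I is increasing and convex, with $I(0)=0$, $I'(0)=1/2$ and $I(1)=1$. Hence $r/2\le I(r)\le r$.

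### A primacy rule retains one pattern per two synapses

The following rule uses only the first k inputs.

**Primacy rule.** Draw a fair sign $\sigma=\pm1$ and fix $w_1=\sigma$. Among the neurons that accept all K patterns, minimise $h(x^1)$. Among the minimisers, minimise $h(x^2)$, and so on.

**Theorem 1.** *Let $1\le k\le\min(K,N)$. The primacy rule requires at most $k+1$ linear programs and has no misses. In every environment it achieves*

$$M\ge\frac{k+1}{2}.\tag{3}$$

The proof gives more. Eq 3 holds for every fixed set of K+1 patterns that satisfies the general position conditions (G1) and (G2) of the Methods. It is enough that these are put in random order, with the last one serving as the lure.

The inputs may therefore be replaced by nonlinear features. For instance, the products $x_ix_l$ with $i<l$ satisfy both conditions almost surely under any density. A recurrent circuit of N units that judges familiarity by its quadratic energy [4] can thus retain more than $N(N-1)/4$ out of $K\ge N(N-1)/2$ patterns, whatever their correlations.

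The primacy rule is a form of imbalanced plasticity. For small enough $\lambda>0$, depending on the patterns, its solution minimises

$$E=\sum_{j=1}^K[-h(x^j)]_++\sum_{j=1}^K\lambda^j h(x^j)\qquad\text{subject to }w_1=\sigma\tag{4}$$

(see Methods). The first term is the perceptron cost. The second replaces the uniform depression of [1] with depression along a trace of the inputs, in which the earliest patterns weigh most.

### No blind rule can guarantee more

The primacy rule does not choose its inputs, uses one neuron and never gives up a pattern. In the worst case these restrictions cost nothing when k is odd, and at most half a pattern when k is even.

**Theorem 2.** *Let $N,K,k\ge1$ and $\varepsilon>0$. Consider any blind rule that outputs networks with at most k functional synapses, with misses allowed. There is an environment with a bounded, compactly supported density in which*

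$$M\le\lfloor k/2\rfloor+1+\varepsilon .$$

Together, the two theorems give for every odd $k\le\min(K,N)$

$$\boxed{\ \sup_{\text{blind rules}}\ \inf_{\mu}\ M=\frac{k+1}{2}.\ }\tag{5}$$

For even k the value lies between $(k+1)/2$ and $(k+2)/2$.

For large k at load $\alpha=K/k\ge1$, the best false positive rate that a blind rule without misses can guarantee is therefore $1-1/(2\alpha)$. The corresponding efficiency is $S=2\alpha I(1/(2\alpha))$. It equals $3-\frac32\log_23\approx0.62$ bits per functional synapse at $\alpha=1$, and decreases to one half as the load grows.

### The guarantee holds for typical pattern sets and tolerates noise

Eq 3 is an average over pattern sets. In large systems nearly every pattern set does as well.

**Theorem 3.** *Let $k\le N$ and $k,K\to\infty$ with $K/k\to\alpha\in(1,\infty)$, and let $\varepsilon>0$. For either value of σ, the primacy rule produces a neuron that rejects at least a fraction $1/(2\alpha)-\varepsilon$ of all lures, except with probability exponentially small in K. This holds uniformly over environments.*

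Noise tolerance requires that distinct patterns differ by more than the noise. Suppose each pattern is an arbitrary random vector plus an independent Gaussian part, with standard deviation η per input. At test, let patterns and lures be corrupted by further Gaussian noise of standard deviation η′.

Normalise $\|w\|_2=1$ and lower the learned threshold by κη. A learned pattern is then missed with probability at most $\Phi(-\kappa\eta/\eta')$, where Φ is the standard normal distribution function. The current evoked by a clean lure has density at most $1/(\eta\sqrt{2\pi})$, and it is displaced by at most $\kappa\eta+\eta'$ on average. Hence

$$1-p_{01}-p_{10}\ \ge\ \frac{k+1}{2n}-\frac{\kappa+\eta'/\eta}{\sqrt{2\pi}}-\Phi(-\kappa\eta/\eta').$$

At fixed load, the tolerated ratio η′/η does not shrink with the number of synapses.

### Knowing the lure statistics doubles the capacity at high load

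An informed rule can generate as many negative examples as it likes. Its advantage therefore measures what is lost by learning from positive examples only.

**Theorem 4.** *Let $1\le k\le N$, and consider single neurons with at most k functional synapses and no misses.*

*(a) If $\beta=(K+1)/(k+1)>1$, then in every environment some informed rule achieves*

$$M\ge k-(k+1)\,\frac{3+4\ln\beta}{\beta}.$$

*(b) For every K and $\varepsilon>0$ there is an environment in which every informed rule has*

$$M\le\min(k+1,\ K/2+1)+\varepsilon .$$

As k and K/k grow, at any relative rate, the informed worst-case capacity tends to one pattern per synapse. This is twice the blind capacity. Part (b) also shows that using more than K synapses adds at most half a pattern to what such a neuron can guarantee.

### Imbalanced plasticity is efficient, but may recruit few synapses

Maximally imbalanced plasticity minimises the $L_1$-norm of excitatory weights at a fixed threshold [1]. Here the number of functional synapses is an outcome of learning. The next statement is a direct application of the sampling lemma [8]; see [14] for related results on $L_1$-regularised random programs.

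**Proposition 5.** *Fix $\theta=1$ and require $w\ge0$. Assume that $K+1$ patterns from the environment can almost surely all be accepted, as is the case for positive inputs. Let a rule minimise a fixed continuous convex cost with bounded sublevel sets, subject to accepting all patterns, with ties broken lexicographically. Let $\bar k$ be its mean number of functional synapses after learning $K+1$ patterns. Then $M\le\bar k$, with equality for the $L_1$-norm.*

In each such environment, no cost of this kind retains more patterns per synapse than the $L_1$-norm. The efficiency $2nI/\bar k$ of the $L_1$ rule always lies between one and two bits. This is consistent with its insensitivity to correlations in the binary simulations of [1].

There is no conflict with Theorem 2, because $\bar k$ can collapse. Let $x_i=1+t+\xi_i$, with t uniform on $[0,1]$ and small independent jitter $|\xi_i|\le\delta$. An excitatory neuron without misses can only reject lures with $t<\min_j t^j+2\delta$. It therefore has $M\le1+2n\delta$, whatever the rule. Negative weights or OFF inputs are needed for any worst-case guarantee that grows with k.

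## Discussion

A perceptron stores two random labels per synapse for any continuous input statistics [2]. We have found that when the labels are removed and the statistics are unknown, the guaranteed capacity is one pattern per two synapses. The factor of one half has a geometric origin. In k dimensions it is possible for every set of up to k/2 patterns to span a face of the convex hull, and the upper bound theorem says that this case is extremal.

Links between random sampling and the upper bound theorem have appeared before. Clarkson [15] derived the theorem by sampling the constraints of a linear program. Wagner and Welzl [16] proved a continuous analogue, which bounds the probability that a random convex hull contains a given point. Hayakawa, Lyons and Oberhauser [17] related that probability to the depth of the point. In those works the objective or the point is fixed in advance. The primacy rule builds its objective from the patterns themselves, and Eq 9 below bounds the cost of doing so.

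Several limitations should be noted. First, the environments of Theorem 2 depend on the rule and have a very large dynamic range. Independent inputs allow better performance [1]. Second, our assumptions exclude exactly binary ensembles, where ties at the threshold matter. Third, the primacy rule is efficient as a sequence of linear programs, but we make no claim about the speed of online descent on Eq 4. Finally, the last half pattern for even k and the informed capacity at moderate load remain undetermined.

## Methods

### The primacy rule depends only on the order of the first few patterns

Keep the first k inputs, and write $z=(w,\theta)\in\mathbb R^{k+1}$ and $h_j(z)=w\cdot x^j-\theta$. Pattern j is *tight* if $h_j(z)=0$. We use two general position conditions.

- **(G1)** No non-zero z makes $k+1$ patterns tight.
- **(G2)** No non-zero z with $w_1=0$ makes k patterns tight.

Each says that finitely many determinants do not vanish. These determinants are non-zero polynomials in the patterns, so both conditions hold almost surely under a density. The same is true for polynomial features that, together with the constant, are linearly independent.

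For $m\ge k$ patterns define

$$P_\sigma=\{z:\ w_1=\sigma,\ h_j(z)\ge0\text{ for }j=1,\dots,m\}.$$

This polyhedron has dimension k, since θ can be made very negative. By (G2), any k of the $h_j$ are affine coordinates on the hyperplane $w_1=\sigma$. In particular $P_\sigma$ contains no line. By (G1), exactly k patterns are tight at each vertex. Thus $P_\sigma$ is simple: k edges, possibly unbounded, leave each vertex, and each edge releases one tight pattern.

Every step of the primacy rule minimises a non-negative affine function and so passes to a non-empty face. Since $h_1,\dots,h_k$ are coordinates, the result is a single vertex. Let $J\in\{0,\dots,k\}$ be the number of leading zeros in its sequence of currents $h_1,h_2,\dots$

**Lemma 1.** *If $m\ge k+1$, the solution is the unique minimiser of $h_{J+1}$ on the face $h_1=\dots=h_J=0$. Hence reordering the patterns after position $J+1$ changes neither the solution nor J.*

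*Proof.* The minimum is positive by the definition of J. If the minimiser were not unique, the set of minimisers would contain an edge. Along this edge $k-1$ patterns are tight and $h_{J+1}$ is a positive constant. The direction of the edge then has $w_1=0$ and is annihilated by k different $h_j$, which contradicts (G2). ∎

This also shows that $k+1$ linear programs suffice. We will use the following *persistence* property as well. If the solution accepts an extra pattern, then appending that pattern leaves the solution unchanged, because the feasible set shrinks but still contains the old minimiser.

To verify the claim about Eq 4, note that $P_\sigma$ has finitely many vertices. For small λ the primacy vertex therefore minimises $\sum_j\lambda^jh_j$ on $P_\sigma$. Its Lagrange multipliers solve a fixed invertible linear system with right-hand side $O(\lambda)$, so they eventually lie in $[0,1]$. Zero is then a subgradient of E at that vertex.

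### Counting the sets of tight patterns

We use the upper bound theorem in its dual form ([10]; [18], Section 8.4).

> In a simple k-dimensional polytope with at most m facets, take a linear function with distinct values at the vertices. For $0\le i\le k$, the number of vertices from which it increases along exactly i edges is at most $B_i=\binom{m-k-1+i}{i}$.

Let $f_j^\sigma$ be the number of j-element sets of patterns that are simultaneously tight at some point of $P_\sigma$. We have $J\ge j$ exactly when the first j patterns form such a set. For a fixed set of m patterns in uniformly random order, this gives

$$P(J\ge j\mid\sigma)=f_j^\sigma\Big/\binom mj.\tag{6}$$

**Lemma 2.** *If $m\ge k+1$, there are non-negative integers $a_0^\sigma,\dots,a_k^\sigma$ such that*

$$\sum_{j=0}^kf_j^\sigma\,t^j(1-t)^{k-j}=\sum_{i=0}^ka_i^\sigma\,t^i\tag{7}$$

*and*

$$a_i^++a_{k-i}^-\le\min(B_i,B_{k-i}).\tag{8}$$

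*Proof.* Take $\ell=\sum_jc_jh_j$ with generic $c_j>0$. On each $P_\sigma$, the function ℓ has compact sublevel sets and distinct values at the vertices. Let $a_i^\sigma$ count the vertices of $P_\sigma$ from which ℓ decreases along exactly i edges.

Because $P_\sigma$ is simple, the simultaneously tight sets correspond one-to-one to its non-empty faces. Assign each face to its vertex of smallest ℓ. A vertex with i descending edges receives exactly those subsets A of its k tight patterns that contain the i patterns released by these edges. The sum of $t^{|A|}(1-t)^{k-|A|}$ over such subsets is $t^i$. This proves Eq 7.

Next we join the two polyhedra into one polytope,

$$Q=\{z:\ \ell(z)=1,\ h_j(z)\ge0\text{ for all }j\}.$$

By (G1), ℓ is positive on every non-zero z that accepts all patterns, so Q is bounded. It has dimension k and at most m facets, and it is simple by (G1). By (G2), $w_1\ne0$ at each of its vertices.

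The projective map $z\mapsto z/|w_1|$ takes $Q\cap\{\sigma w_1>0\}$ onto $P_\sigma$ and preserves tight sets. The value of ℓ at the image of z is $1/|w_1|$. Hence $w_1$ has distinct values at the vertices of Q. Moreover, increasing $w_1$ on Q corresponds to decreasing ℓ on $P_+$ and to increasing ℓ on $P_-$.

The number of vertices of Q from which $w_1$ increases along exactly i edges is therefore $a_i^++a_{k-i}^-$. Applying the upper bound theorem to $w_1$ and to $-w_1$ gives Eq 8. ∎

### The false positive rate of the primacy rule

We now prove Theorem 1. Fix n patterns satisfying (G1) and (G2) and put them in uniformly random order, with the lure last.

If $K=k$, all learned patterns are tight, and the solutions for the two signs are negatives of each other. The lure is not tight, by (G1), so exactly one solution rejects it. Thus $M=n/2=(k+1)/2$.

Now let $K\ge k+1$. Run the rule on all $m=n$ patterns, and let J refer to this run. If the neuron trained on K patterns accepts the lure, then by persistence the two solutions coincide. That solution already has k tight learned patterns, so the lure is not tight. Consequently, *a lure that is tight in the n-pattern solution is rejected by the K-pattern solution.*

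By Lemma 1, given J and the first $J+1$ patterns, the solution is fixed and the other $n-1-J$ patterns are in uniformly random order. The lure is one of them, because $J+1\le K$. Exactly $k-J$ of them are tight. Hence

$$P(\text{lure accepted}\mid\sigma)\le(n-k-1)\,\mathbb E\left[\frac1{n-1-J}\,\Big|\,\sigma\right].$$

To evaluate the expectation, write

$$\frac1{n-1-J}=\frac1n+\sum_{j=0}^J\frac1{(n-j)(n-1-j)}.$$

The beta integral gives

$$\frac{1}{\binom nj(n-j)(n-1-j)}=\frac1n\int_0^1t^j(1-t)^{n-2-j}\,dt .$$

Using Eq 6 and then Eq 7, we obtain

$$\mathbb E\left[\frac n{n-1-J}\,\Big|\,\sigma\right]=1+\sum_{i=0}^ka_i^\sigma\int_0^1t^i(1-t)^{n-k-2}\,dt=1+\frac1{n-k-1}\sum_{i=0}^k\frac{a_i^\sigma}{B_i}.$$

It follows that

$$n\,P(\text{lure rejected}\mid\sigma)\ \ge\ k+1-\sum_{i=0}^k\frac{a_i^\sigma}{B_i}.\tag{9}$$

The denominators are exactly the bounds of the upper bound theorem. Averaging over the sign gives

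$$M\ge k+1-\frac12\sum_{i=0}^k\left(\frac{a_i^+}{B_i}+\frac{a_{k-i}^-}{B_{k-i}}\right).$$

By Eq 8 each bracket is at most one, so $M\ge(k+1)/2$. ∎

### A hard environment for any blind rule

To prove Theorem 2 we place the patterns near a curve along which the network can change its answer only k times. We then choose the environment so that the rule effectively sees only the order of the patterns along the curve. This use of Ramsey's theorem follows an established method [19–21].

**Few changes of output.** For a large integer L consider the points $(l,l^2,\dots,l^N)$, $l=1,\dots,L$. Take any set A of s inputs and any $s+1$ of these points in increasing order. The matrix with rows $(1,x_A)$ is a generalised Vandermonde matrix, so its determinant is positive. Choose disjoint open balls $U_1,\dots,U_L$ around the points, so small that all these determinants stay positive when each point moves within its ball.

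Call a sequence *increasing* if its points lie in balls of strictly increasing index. A neuron with s functional synapses changes its output at most s times along such a sequence. Otherwise there would be increasing points $y_0,\dots,y_{s+1}$ at which h is alternately non-negative and negative. Cramer's rule gives $\sum_i(-1)^iD_i\,h(y_i)=0$, where each $D_i$ is one of the positive determinants. This is impossible, since all terms have the same weak sign and at least one is non-zero.

A network with at most k synapses therefore changes its output at most k times. It rejects at most $R=\lfloor k/2\rfloor+1$ separate runs of an increasing sequence.

**Marked gaps.** An increasing K-tuple Y divides the remaining balls into gaps $0,\dots,K$, some of which may be empty. Call a gap *marked* if the network rejects a subset of positive volume in it.

Insert into Y one rejected point from each marked gap. No two inserted points are adjacent. In each rejected run, the inserted points thus outnumber the missed patterns by at most one. So the number of marked gaps exceeds the number of misses by at most R.

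Present Y to the rule in uniformly random order. Let $q_i(Y)$ be the probability that gap i is marked, and let $e(Y)$ be the expected number of misses. Then

$$\sum_{i=0}^Kq_i(Y)-e(Y)\le R.\tag{10}$$

**Making the $q_i$ nearly constant.** Fix $\delta\in(0,1)$. By the Lebesgue differentiation theorem we can choose $z_l\in U_l$ so that every increasing K-tuple of the $z_l$ is a Lebesgue point of every $q_i$. Indeed, almost every choice works.

Colour each such tuple by the vector $(\lfloor q_i/\delta\rfloor)_{i=0}^K$. The number of colours does not depend on L. By Ramsey's theorem, for L large enough there is a set of at least $n^2/\delta$ indices whose K-tuples all have the same colour. On these tuples each $q_i$ is within δ of a constant $\bar q_i$.

Let μ be the equal mixture of uniform distributions on small balls, of a common radius, around the selected $z_l$. Choose the radius so that these balls lie within the $U_l$, and so that $|q_i-\bar q_i|$ has mean at most 2δ on every increasing product of K of them. The Lebesgue point property makes this possible.

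**The score.** Let D be the event that the K patterns and the lure fall in different balls. Then $P(D)\ge1-\delta$. Given D and the set of occupied balls, the lure is equally likely to lie in each of the n gaps. Given also its gap, the learned patterns are uniform on a product of K balls and are presented in random order.

Almost surely a lure can be rejected only if its gap is marked. Therefore

$$n(1-p_{01})\le\sum_i\bar q_i+3n\delta .$$

On the other hand, Eq 10 and $e\le K$ give

$$np_{10}\ge Kp_{10}\ge\mathbb E[e\mid D]-K\delta\ge\sum_i\bar q_i-R-3n\delta .$$

Subtracting gives $M\le R+6n\delta$. Choosing δ small proves Theorem 2. ∎

### Concentration of the rejection rate

We prove Theorem 3. Fix σ, and assume without loss of generality that $\varepsilon<1/(2\alpha)$. Let J now refer to the run on $m=K$ patterns. Let ρ be the μ-measure of the set rejected by the trained neuron.

First we bound J. For $0<t<1$, Eqs 6–8 give

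$$\sum_j\binom Kjt^j(1-t)^{K-j}P(J\ge j)\ \le\ 2\sum_{i\le k/2}B_i\,t^i(1-t)^{K-k}.$$

The terms in the sum on the right are the probabilities of a negative binomial distribution with mean $(K-k)t/(1-t)$. For fixed $t>t_0=1/(2\alpha-1)$, this mean exceeds $k/2$ by an amount proportional to K. The right side is then exponentially small.

The left side is at least $\frac12P(J\ge\lceil tK\rceil)$, because a binomial variable is at most $\lceil tK\rceil$ with probability at least one half. Thus $J<tK$ except with exponentially small probability.

Since $(1/\alpha-t_0)/(1-t_0)=1/(2\alpha)$, we can choose t close enough to $t_0$ that, for large K,

$$\frac{k-j}{K-j-1}\ge\frac1{2\alpha}-\frac\varepsilon2\qquad\text{for all }j<tK.$$

Next we compare sample sizes, as in scenario optimisation [9, 22]. Fix $j<tK$ and put $s=k-j$. Run the rule on $j+1$ initial patterns followed by $b\ge s$ later ones. Let A be a set of s later patterns. The run has $J=j$ with A tight if and only if both of the following hold:

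1. the run on the initial patterns and A alone has $J=j$;
2. the solution of that run accepts the other $b-s$ patterns.

Sufficiency is persistence. Necessity follows from Lemma 1, because the unique minimiser of a linear program survives the removal of constraints that are not tight. Summing over A gives

$$P_b(J=j,\ \rho\in dy)=\binom bs(1-y)^{b-s}\,\nu(dy),$$

where the measure ν does not depend on b.

Take $b=K-j-1$, $b'=\lfloor(1+\varepsilon/4)b\rfloor$ and $\rho_0=1/(2\alpha)-\varepsilon$. The measure above has total mass at most one at $b'$. Hence

$$P_b(J=j,\ \rho\le\rho_0)\le\frac{\binom bs}{\binom{b'}s}(1-\rho_0)^{-(b'-b)}\le\left(\frac{1-s/b'}{1-\rho_0}\right)^{b'-b}.$$

Here $s/b'\ge\rho_0+\varepsilon/4$, and $b'-b$ is proportional to K because $b\ge K-k-1$. The bound is exponentially small, and summing over j completes the proof. ∎

### An informed rule

We prove Theorem 4(a). Put $d=k+1$ and $v(x)=(x_1,\dots,x_k,-1)$. The law of v gives zero mass to every hyperplane through the origin. For any such law there is an invertible matrix A such that $u=Av/\|Av\|$ satisfies

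$$\mathbb E[uu^\top]=\mathrm{Id}/d.\tag{11}$$

This is radial isotropic position ([23]; [24], Lemma 5.1). A vector $z\in\mathbb R^d$ defines a neuron with at most k synapses, which accepts x when $z\cdot u(x)\ge0$.

**The rule.** Let $c=\mathbb Eu$, $\tau=(2\ln\beta)^{-1/2}$ and $\gamma=\tau/(2d)$. Draw a standard Gaussian vector g and set $y=c+\gamma g$. Let C be the cone generated by the transformed patterns $u^j$, and let Π be the Euclidean projection onto C. The cone is pointed and almost surely has dimension d.

- If $y\notin C$, output $z=\Pi y-y$.
- Otherwise y is almost surely interior to C. Output the lexicographically smallest point of the k-dimensional polytope $\{z:\ y\cdot z=1,\ z\cdot u^j\ge0\text{ for all }j\}$.

In both cases z is non-zero and accepts all patterns. The rule is symmetric in the patterns. Its output persists when an accepted pattern is added, because the optimality conditions continue to hold. A lure is almost surely not tight in the K-pattern solution, so a lure that is tight in the n-pattern solution must have been rejected. By symmetry,

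$$M\ge\mathbb E[s],$$

where s is the number of tight patterns in the n-pattern solution. From now on C is generated by all n patterns.

**Counting tight patterns.** Let $\phi(y)=\frac12\operatorname{dist}(y,C)^2$. This function is convex, with Lipschitz gradient $y-\Pi y$. Near almost every y, the map Π is the orthogonal projection onto the span of a face F of C. The Laplacian of φ is then $\Delta\phi=d-\dim F$, a fact familiar from shape-restricted regression [25].

If $y\notin C$, the patterns in F are tight and span F, so $s\ge d-\Delta\phi$. If y is interior to C, the output is a vertex, so $s\ge k$ while $\Delta\phi=0$. In both cases $s\ge k-\Delta\phi(y)$.

Gaussian integration by parts, followed by convexity and $\phi\ge0$, gives

$$\mathbb E\,\Delta\phi(c+\gamma g)=\frac{\mathbb E[g\cdot\nabla\phi(c+\gamma g)]}{\gamma}\le\frac{\mathbb E\,\phi(c+2\gamma g)}{\gamma^2}.\tag{12}$$

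**Distance to the cone.** Let $\psi(u)=1+\tau\,g\cdot u$, with positive and negative parts $\psi_\pm$. By Eq 11, $c+2\gamma g=\mathbb E_u[\psi u]$.

The point $\frac1n\sum_j\psi_+(u^j)u^j$ lies in C. Given g, its total variance is at most $\mathbb E_u[\psi^2]/n$. Its mean differs from $c+2\gamma g$ by $\mathbb E_u[\psi_-u]$. By Cauchy–Schwarz and Eq 11, this difference has squared norm at most $\mathbb E_u[\psi_-^2]/d$.

For each u, the variable $g\cdot u$ is standard normal. Hence $\mathbb E\psi^2=1+\tau^2$ and $\mathbb E\psi_-^2\le\frac12\tau^2e^{-1/(2\tau^2)}$. Therefore

$$2\,\mathbb E\,\phi(c+2\gamma g)\le\frac{1+\tau^2}n+\frac{\tau^2e^{-1/(2\tau^2)}}{2d}.$$

Substituting in Eq 12 yields

$$\mathbb E\,\Delta\phi\le\frac{2d^2(1+\tau^{-2})}n+d\,e^{-1/(2\tau^2)}=d\,\frac{3+4\ln\beta}\beta ,$$

which proves part (a). ∎

### A hard environment for informed rules

We prove Theorem 4(b). Let

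$$x=e^{U/\delta}\,\Gamma g,\qquad\Gamma_{il}=(\delta i)^{l-1}\quad(1\le i,l\le N),$$

where U is uniform on $[0,1]$ and g is an independent standard Gaussian vector in $\mathbb R^N$. The matrix Γ is invertible, so x has a density.

A neuron with $w=0$ and no misses rejects nothing. Otherwise we can rescale so that $w\cdot x=e^{U/\delta}\,b\cdot g$, where b is a unit vector in the span of k rows of Γ. Multiplying these rows by the inverse of their leading $k\times k$ block gives a matrix of the form $[\mathrm{Id},\,O(\delta)]$. So the coordinates of b beyond the first k are $O(\delta)$, uniformly over all neurons with at most k synapses.

Fix the variables $(U_j,g_j)$ of the learned patterns, ordered so that $U_1>\dots>U_K$, and let $\delta\to0$. The $g_j$ are independent of the $U_j$, and we extend them to an infinite independent sequence. Let T be the first index such that the projections of $g_1,\dots,g_T$ on the first k coordinates lie in no closed half-space bounded by a hyperplane through the origin. Wendel's theorem [26] states that

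$$P(T>j)=2^{1-j}\sum_{i<k}\binom{j-1}i\qquad(j\ge1).$$

Thus $T-1$ has the law of the number of fair coin tosses needed for k heads, and $\mathbb ET=2k+1$.

Suppose $T\le K$. By compactness there is $\kappa>0$ such that, for small δ, every admissible b has $b\cdot g_j\le-\kappa$ for some $j\le T$. A neuron without misses then has $\theta\le-\kappa e^{U_T/\delta}$. It rejects a lure $(U,g)$ only if

$$b\cdot g<0\quad\text{and}\quad\|g\|>\kappa e^{(U_T-U)/\delta}.$$

The probability of this event does not depend on b, and it tends to $(1-U_T)/2$.

For any value of T we also have $\theta\le\|g_K\|e^{U_K/\delta}$. Rejection then requires $b\cdot g<\|g_K\|e^{(U_K-U)/\delta}$. This probability does not depend on b either, and it tends to $(1+U_K)/2$.

Since $\mathbb E[1-U_j]=j/n$, the reverse Fatou lemma gives, uniformly over rules,

$$\limsup_{\delta\to0}M\le\mathbb E\left[\frac T2\,\mathbf 1_{T\le K}+\frac{K+2}2\,\mathbf 1_{T>K}\right]\le\min\left(\frac{\mathbb ET+1}2,\ \frac{K+2}2\right).$$

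The right side equals $\min(k+1,K/2+1)$. ∎

### Convex costs

We prove Proposition 5. Let w and w′ be the solutions for K and n patterns. If w accepts the lure, then $w'=w$, and the lure is almost surely not tight. If w rejects the lure, then the lure is tight for w′. Otherwise a small step from w′ towards w would remain feasible and improve the cost or the tie-break. By symmetry, M equals the expected number of patterns that are tight for w′.

Almost surely, for every set A of inputs, no $|A|+1$ patterns lie on a hyperplane $w\cdot x=1$ with w supported on A. The number of tight patterns is thus at most the number of functional synapses, which gives $M\le\bar k$.

For the $L_1$-norm the cost is linear, so w′ is a vertex of the feasible set. At least N constraints are active there. The number of tight patterns is then at least the number of non-zero weights, and equality follows. ∎
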